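# Exact Consistency Conditions and Optimal Rates for Sobolev Regression with Fuzzy Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the Fuzzy Regularized estimator of Ferrari-Trecate and Rovatti is consistent. For membership functions of order $r$ and each Sobolev norm of order $1\le s\le r$, we give a necessary and sufficient condition on the regularization parameter for convergence to every target of finite norm, under grid or random sampling. No choice of consequents reaches order $r+1$. We also characterize the admissible sampling schemes and the parameters that work for all of them. Under random sampling, one data-driven choice of the parameter is consistent in all these norms and attains the minimax rates, including their logarithmic factors.

*Key words:* Fuzzy system models, Regularization Networks, mixed smoothness, consistency, minimax rates.

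## 1 Introduction

Fuzzy systems can approximate continuous mappings from exact samples [13] and, with overlapping concepts, their derivatives as well [6]. For noisy samples, Ferrari-Trecate and Rovatti [7] introduced the Fuzzy Regularized (FR) estimator, whose consequents are computed in closed form from a Regularization Network (RN). Building on [4], they proved that with Modified Bessel membership functions of order $r$ it converges in the Sobolev norm of order $r-1$.

Their theorem requires a target with $2r$ derivatives in each variable, subject to implicit boundary conditions. The samples must lie on a grid or be uniformly random, and the regularization parameter $\rho$ must grow like a power of the sample size $N$. This excludes the constant $\rho$ used in their experiments. No rate is given, and the automatic tuning of $\rho$ is left open.

Much more is now known about RNs, under the name of kernel ridge regression. Rates in norms stronger than $L^2$ were obtained in [22], [8], [26], and the last two works prove optimality for eigenvalues decaying like a pure power. Hölder targets are treated in [9], space-filling deterministic samples in [25], and two-sided $L^2$ bounds in [15]. For tensor product spaces, $L^2$ rates are given in [16], [11]. The closest work is that of Liu, Li and Li [18]. For uniformly random samples and targets of smoothness $r$, they bound the error of tensor product splines in derivatives of order at most $r-1$ and prove matching minimax bounds. For Sobolev consistency, these results give sufficient conditions on $\rho$ under quantitative assumptions on the samples. A necessary and sufficient condition appears in [20], for the error at the sample points. None of these papers treats the FR estimator.

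We prove that, for grid or random sampling in dimension $n$, the FR estimator converges in the norm of order $s\in\{1,\dots,r\}$, for every target of finite norm, if and only if

$$N\left(\frac{(\log N)^{n-1}}{N}\right)^{\frac{2r}{2s+1}}\ll\rho\ll N .$$

Taking $s=r$ halves the smoothness required in [7] and gains one derivative in each variable, which is the most that can be gained. We then allow arbitrary sample points and again obtain exact conditions. To our knowledge, the necessity of these thresholds and the exact conditions for arbitrary points are new for RNs too. Finally, we solve the tuning problem of [7] for random sampling and known noise variance.

Two arguments carry the proofs. The first is that passing from an RN to a fuzzy system is a bounded operation in the norm defined by the regularized cost, uniformly in $\rho$ and in the sample points. The second is a lower bound on the variance that uses only the fitted values, and so remains valid for arbitrarily small $\rho$.

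Section 2 introduces the function spaces and RNs. Section 3 states and discusses the results, and ends with the example of [7]. The Appendices contain the proofs.

## 2 Preliminaries

Let $C=[0,1]^n$. We observe

$$y_i=f(\underline x_i)+\epsilon_i,\qquad i=1,\dots,N, \tag{1}$$

where the errors are uncorrelated, have mean zero and variance $\sigma^2>0$, and are independent of the nodes $\underline x_i\in C$. The nodes are distinct and may depend on $N$, which runs through an infinite set of integers. We call such an array a *design* and write $\mu_N=N^{-1}\sum_i\delta_{\underline x_i}$. The symbol $\mathbb E$ denotes expectation over the errors.

**Assumption 1.** The nodes form the grid $\{0,\frac1{K-1},\dots,1\}^n$, and $N=K^n$.

**Assumption 2.** The nodes are independent and uniformly distributed on $C$.

**Assumption 3.** The design is equidistributed: $\mu_N$ converges weakly to Lebesgue measure.

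Assumption 3 follows from Assumption 1, and with probability one from Assumption 2. It imposes no speed of convergence and no separation between nodes.

For an integer $s\ge0$, let $H^s$ be the Sobolev space with norm

$$\|u\|_s^2=\sum_{|\alpha|_\infty\le s}\int_C(D^\alpha u)^2 . \tag{2}$$

It is the $n$-fold Hilbert tensor product of the usual space $H^s[0,1]$. For $s\ge1$ it embeds compactly in the continuous functions, and convergence in $H^s$ implies uniform convergence of $D^\alpha u$ for $|\alpha|_\infty\le s-1$.

Fix an integer $r\ge1$ and a width $\tau>0$. The Modified Bessel ($MB_r$) function $g$ and the associated kernel $G$ are given by

$$\hat g(\omega)\propto(1+\tau^2\omega^2)^{-r},\qquad g(0)=1,\qquad G(\underline x,\underline z)=\prod_{j=1}^ng(x_j-z_j). \tag{3}$$

Explicitly, $g(x)=p(|x|)e^{-|x|/\tau}$, where $p$ is a polynomial of degree $r-1$ with positive coefficients. Thus $g$ is positive and of class $C^{2r-2}$, with bounded weak derivatives up to order $2r-1$.

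Let $\mathcal H$ be the Reproducing Kernel Hilbert Space (RKHS) of $G$ on $C$, with norm $\|\cdot\|_G$. Let $\lambda_k$ and $\phi_k$ be the eigenvalues and orthonormal eigenfunctions of the integral operator with kernel $G$ on $L^2(C)$. Its trace is one, so $\omega_k=\lambda_k^{-1/(2r)}\ge1$. For real $t\ge0$, let $\mathcal H^t$ be the space with norm

$$|u|_t^2=\sum_k\omega_k^{2t}u_k^2,\qquad u_k=\int_Cu\phi_k . \tag{4}$$

Then $\mathcal H^r=\mathcal H$ isometrically, and $\mathcal H^{2r}$ is the target class $\mathcal H_{\bar G_r}(C)$ of [7]. We put $\Pi_Lu=\sum_{\omega_k\le L}u_k\phi_k$. The following facts are standard.

**Proposition 1.** *For $s=0,\dots,r$, one has $\mathcal H^s=H^s$ with equivalent norms. Moreover, $\mathcal H^{2r}$ embeds continuously in $H^{2r}$.*

Indeed, for $n=1$ the case $s=r$ follows from (3) and the restriction theorem for RKHSs [1]. The other cases follow from $[L^2,H^r]_{s/r}=H^s$ [17, Chapter 1]. Tensor products give the result for all $n$. Finally, $u\in\mathcal H^{2r}$ is the restriction of the convolution of $\prod_jg(x_j)$ with a function of $L^2$ norm $|u|_{2r}$, so (3) gives the embedding.

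We write $A\lesssim B$ if $A\le cB$ with $c$ depending only on $n,r,\tau,\sigma$ and the smoothness indices. We write $A\asymp B$ if also $B\lesssim A$. For $L\ge1$ and $t\ge1$, set

$$d(L)=L(\log eL)^{n-1},\qquad L_t=\left(\frac N{(\log N)^{n-1}}\right)^{\frac1{2t+1}},\qquad \rho_t=NL_t^{-2r}. \tag{5}$$

Then $L_t\le N^{1/3}$ for $N\ge3$, and for each fixed $a>0$,

$$\lim_{N\to\infty}N^{-1}(aL_t)^{2t}d(aL_t)=a^{2t+1}(2t+1)^{1-n}. \tag{6}$$

### 2.1 Regularization networks

Write $u(X)=[u(\underline x_1),\dots,u(\underline x_N)]'$ and $\|u\|_X^2=\int u^2d\mu_N$. Define the operator $T_N$ on $\mathcal H$ by $\langle T_Nu,v\rangle_G=\int uv\,d\mu_N$. Its nonzero eigenvalues are those of $G_N/N$, where $[G_N]_{ij}=G(\underline x_i,\underline x_j)$.

Throughout, the parameter $\rho=\rho(N)>0$ is represented by the bandwidth

$$M=(N/\rho)^{1/(2r)} .$$

**Definition 1.** *The RN is the minimizer over $\mathcal H$ of $\sum_i(y_i-u(\underline x_i))^2+\rho\|u\|_G^2$, namely*

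$$\hat f_M=(T_N+M^{-2r}I)^{-1}\frac1N\sum_iy_iG(\cdot,\underline x_i). \tag{7}$$

Its fitted values are $\hat f_M(X)=S_M\underline y$, where $S_M=G_N(G_N+\rho I)^{-1}$. The matrix $S_M$ increases with $M$ and satisfies $0\le S_M\le I$.

Write $\hat f_M=\bar f_M+\xi_M$, where $\bar f_M=\mathbb E\hat f_M$, and put

$$[u]_M^2=\|u\|_X^2+M^{-2r}\|u\|_G^2,\qquad J_M(u)=\|f-u\|_X^2+M^{-2r}\|u\|_G^2 .$$

Since $\bar f_M$ minimizes the quadratic functional $J_M$,

$$J_M(u)=J_M(\bar f_M)+[u-\bar f_M]_M^2,\qquad u\in\mathcal H. \tag{8}$$

If $f\in\mathcal H$, then $f-\bar f_M=B_Nf$, where $B_N=(I+M^{2r}T_N)^{-1}$ satisfies $0\le B_N\le I$ and

$$[B_Nf]_M^2=M^{-2r}\langle f,B_Nf\rangle_G . \tag{9}$$

The coefficients of $\xi_M$ in the basis $G(\cdot,\underline x_i)$ are $(G_N+\rho I)^{-1}\underline\epsilon$. Hence

$$[\xi_M]_M^2=\frac{\underline\epsilon'S_M\underline\epsilon}N,\qquad v_M^2:=\mathbb E[\xi_M]_M^2=\frac{\sigma^2\operatorname{tr}S_M}N . \tag{10}$$

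## 3 Fuzzy Regression and the Consistency Results

With product conjunction and center of gravity defuzzification, a fuzzy system with one concept per node has output

$$h(\underline x)=\frac{\sum_i\beta_iG(\underline x,\underline x_i)}{\sum_iG(\underline x,\underline x_i)} . \tag{11}$$

Let $\gamma=\int_CG(\cdot,\underline z)\,d\underline z$ and $\gamma_N=\int G(\cdot,\underline z)\,d\mu_N(\underline z)$.

**Definition 2** ([7]). *The FR estimate $h_{\rho N}$ is (11) with*

$$\underline\beta=NG_N^{-1}\operatorname{diag}\{\gamma(\underline x_i)\}\,\hat f_M(X). \tag{12}$$

Let $P_N$ be the orthogonal projection of $\mathcal H$ onto $V_N=\operatorname{span}\{G(\cdot,\underline x_i)\}$. The function $P_Nu$ interpolates $u$ at the nodes, so

$$h_{\rho N}=\mathcal F_N\hat f_M,\qquad \mathcal F_Nu=\frac{P_N(\gamma u)}{\gamma_N}. \tag{13}$$

We call an estimator $h$ *$s$-consistent* on a class if $\mathbb E\|h-f\|_s^2\to0$ for every $f$ in that class. For comparison, we recall the main result of [7]. Our proofs do not use it.

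**Theorem 1** ([7]). *Let $\lambda_k=O(k^{-2\nu})$ with $\nu\ge1$, and put $\eta=1/(2\nu+1)$. If $\rho/N\to0$ and $\rho N^{-\eta}\to\infty$, then $h_{\rho N}$ is $(r-1)$-consistent on $\mathcal H^{2r}$ under Assumption 1, and with probability one under Assumption 2.*

Our main theorem replaces this implication by an equivalence.

**Theorem 2.** *Let $1\le s\le r$. Under Assumption 1 the following statements are equivalent:*

a. *$h_{\rho N}$ is $s$-consistent on $H^s$;*

b. *$h_{\rho N}$ is $s$-consistent on $\mathcal H^{2r}$;*

c. *the regularization parameter satisfies*

$$\rho/N\to0\qquad\text{and}\qquad\rho/\rho_s\to\infty . \tag{14}$$

*Moreover, if $M\to\infty$ and $M\le N^{1/3}$, then for large $N$*

$$\mathbb E\|h_{\rho N}-\mathbb Eh_{\rho N}\|_s^2\asymp M^{2s}d(M)/N . \tag{15}$$

*Under Assumption 2 the same holds on an event of probability one that does not depend on $f$, $s$ or $\rho$.*

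By Lemma 1 below, the exponent in Theorem 1 satisfies $\eta\ge1/(2r+1)$, strictly if $n\ge2$. On the other hand,

$$\rho_r=N^{\frac1{2r+1}}(\log N)^{\frac{2r(n-1)}{2r+1}} .$$

The case $s=r$ of Theorem 2 therefore contains Theorem 1. For $r\ge2$, the threshold in the norm of Theorem 1 is $\rho_{r-1}$, which tends to zero like $N^{-1/(2r-1)}$ up to a logarithmic factor.

The class $H^s$ cannot be enlarged, because the error is infinite outside it. The order $r$ cannot be raised either.

**Proposition 2.** *Let $f(\underline x)=x_1^{\max(r,2)}$. There is $c>0$ such that $\|h-f\|_{r+1}\ge c$ for every system (11), whatever $N$, the nodes in $C$ and the consequents.*

We next turn to arbitrary designs.

**Theorem 3.** *Let $1\le s\le r$.*

a. *If $h_{\rho N}$ is $s$-consistent on $\mathcal H^{2r}$ for a given design, then that design is equidistributed and $\rho/N\to0$.*

b. *For $s<r$, $h_{\rho N}$ is $s$-consistent on $H^r$ for every equidistributed design if and only if $\rho/N\to0$ and $\liminf\rho>0$. These conditions are also sufficient for $s=0$.*

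c. *$h_{\rho N}$ is $r$-consistent on $H^r$ for every equidistributed design if and only if $\rho/N\to0$ and $\rho/\rho_r\to\infty$.*

Thus a design admits a consistent FR estimator exactly when it is equidistributed. In the strongest norm, irregular designs need no more regularization than a grid. In the weaker norms they need more, and the boundary is the constant order of the Bayesian choice $\rho=\sigma^2$.

Equidistribution is forced by the correcting function $\gamma$. Let $h^*_{\rho N}$ be obtained by using $\gamma_N$ instead of $\gamma$ in (12). This estimator needs no knowledge of the distribution of the nodes.

**Corollary 1.** *Theorem 2 and points (b), (c) of Theorem 3 hold for $h^*_{\rho N}$ and for the RN. For these two estimators, "equidistributed design" may be replaced by "design for which every weak limit point of $\mu_N$ has support $C$".*

The last condition holds with probability one for independent samples from any distribution with support $C$, even a singular one.

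To tune $\rho$, we use Lepskii's principle [14] in the norms $[\cdot]_M$, an idea developed for kernel methods in [2]. Let $\mathcal M=\{1,2,4,\dots\}\cap[1,N^{1/3}]$, and define

$$\widehat M=\min\bigl\{M\in\mathcal M:\ [\hat f_M-\hat f_{M'}]_{M'}\le5v_{M'}\ \text{ for all }M'\in\mathcal M,\ M'\ge M\bigr\}. \tag{16}$$

Let $\hat h$ be the FR estimate with $\rho=N\widehat M^{-2r}$. The rule involves only $G_N$, $\underline y$ and $\sigma$.

**Theorem 4.** *Let Assumption 2 hold and let the errors be independent and Gaussian. The following statements hold with probability one.*

a. *$\hat h$ is $s$-consistent on $H^s$ for every $s=1,\dots,r$.*

b. *For real $t\in[1,2r]$, integer $0\le s\le r$ with $s<t$, and large $N$,*

$$\sup_{|f|_t\le1}\mathbb E\|\hat h-f\|_s^2\ \asymp\ \inf_{\tilde f}\sup_{|f|_t\le1}\mathbb E\|\tilde f-f\|_s^2\ \asymp\ \left(\frac{(\log N)^{n-1}}N\right)^{\frac{2(t-s)}{2t+1}}, \tag{17}$$

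*where the infimum is over all estimators.*

For $t=r$, the rate in (17) is the one found for splines in [16], [18]. For $t=2r$ it is the optimal rate on the class of Theorem 1, up to and including the norm of order $r$.

Such rates are impossible on grids in high dimension. For integer $t\le r$, the function $K^{-t}\sin(\pi(K-1)x_1)$ is bounded in $H^t$ and vanishes on the grid. Every estimator therefore has worst-case risk $\gtrsim N^{-2(t-s)/n}$.

Smoother targets can be estimated optimally, without boundary conditions, by changing only the consequents.

**Corollary 2.** *Under the hypotheses of Theorem 4, let $R>r$ be an integer. In (12), replace $\hat f_M$ by the RN with $MB_R$ kernel and parameter $NL_R^{-2R}$. With probability one, for $0\le s\le r$ and large $N$, the resulting system satisfies $\sup_{\|f\|_R\le1}\mathbb E\|h-f\|_s^2\lesssim L_R^{-2(R-s)}$. This is the minimax rate.*

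As an example, consider the experiment of [7]. There $n=r=2$, the nodes are random, $f=\sin(2\pi x_1)\cos(2\pi x_2)$ and $\rho=\sigma^2$. Theorem 1 does not apply, since $\rho$ is constant. The exact thresholds are

$$\rho_1=N^{-1/3}(\log N)^{4/3},\qquad\rho_2=N^{1/5}(\log N)^{4/5}.$$

By (15) and the bias bound of Lemma 9 with $t=2$,

$$\mathbb E\|h_{\rho N}-f\|_1^2\asymp N^{-1/4}\log N,\qquad\mathbb E\|h_{\rho N}-f\|_2^2\asymp N^{1/4}\log N .$$

The first relation proves the convergence observed in [7]. The second shows that the same estimates diverge in the next norm. The estimate $\hat h$ converges in both.

## 4 Conclusions

For the Sobolev norms of orders $1,\dots,r$, we have determined the regularization parameters and the designs that make FR estimators consistent. Under random sampling, imposing the fuzzy structure and tuning from the data cost only a constant factor in the worst-case risk. We have not determined the exact threshold for $s=0$, nor treated Gaussian membership functions or tuning with unknown noise variance.

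## Appendix A

This Appendix establishes three properties of the $MB_r$ kernels. The first uses the usual dyadic counting on hyperbolic crosses [5].

Let $D(L)=\#\{k:\omega_k\le L\}$. Let $U_L$ be the span of the functions $\prod_j\sin(\pi k_jx_j)$, where the positive integers $k_j$ satisfy $k_j\le L^{2/n}$ and $k_1\cdots k_n\le L$.

**Lemma 1.** *For $L\ge1$, $a\ge1$ and $\underline x\in C$,*

$$\sum_{\omega_k\le L}\phi_k(\underline x)^2\lesssim d(L),\qquad\sum_{\omega_k>L}\omega_k^{-2a}\phi_k(\underline x)^2\lesssim L^{-2a}d(L). \tag{18}$$

*Moreover, $\dim U_L\gtrsim d(L)$ and $\|u\|_G\lesssim L^r\|u\|_0$ on $U_L$. Finally, $D(L)\lesssim d(L)$, and $D(L)\asymp d(L)$ for large $L$.*

*Proof.* Let $n=1$ and $u=\sum_{\omega_k\le L}\phi_k(x)\phi_k$. By Proposition 1,

$$\|u\|_0^4=u(x)^2\lesssim\|u\|_0\|u\|_1\lesssim L\|u\|_0^2,$$

which is the first bound.

For general $n$, the $\phi_k$ and $\omega_k$ are products of univariate ones. The terms whose $i$-th frequency lies in $[2^{j_i},2^{j_i+1})$ contribute $\lesssim2^{j_1+\dots+j_n}$. Summing over $\sum_ij_i\le\log_2L$ gives the first bound. Applying it to the shells $2^jL<\omega_k\le2^{j+1}L$ gives the second, and integrating it gives $D(L)\lesssim d(L)$.

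The bound on $\dim U_L$ is clear if $n=1$ or $L$ is bounded. Otherwise, take $k_1,\dots,k_{n-1}$ in $I=[L^{1/n},L^{1/(n-1)}]$ and $k_n\le L/(k_1\cdots k_{n-1})$. These indices are admissible, and their number is at least

$$\frac L2\Bigl(\sum_{k\in I}\frac1k\Bigr)^{n-1}\gtrsim d(L).$$

Each $D^\alpha$ preserves the orthogonality of the sine products, so $\|u\|_r\lesssim L^r\|u\|_0$ on $U_L$. The min-max principle now gives $D(cL)\ge\dim U_L$ for a constant $c$. $\square$

**Lemma 2.** *For $0\le s\le r$, one has $\|uv\|_s\lesssim\|u\|_r\|v\|_s$. The functions $\gamma$, $1/\gamma$, $\gamma_N$, $1/\gamma_N$ are bounded in $H^r$, uniformly over all designs. The function $\gamma$ is infinitely differentiable on $C$.*

*Proof.* By density, take $u,v$ smooth. Consider a Leibniz term $D^\beta u\,D^{\alpha-\beta}v$ with $|\alpha|_\infty\le s$, and let $J=\{j:\beta_j=r\}$. The univariate Sobolev inequality in the variables outside $J$ gives $|D^\beta u|\le A(x_J)$ with $\|A\|_{L^2}\lesssim\|u\|_r$. For $j\in J$ we have $\alpha_j-\beta_j=0$ and $s=r\ge1$. Hence likewise $|D^{\alpha-\beta}v|\le B(x_{J^c})$ with $\|B\|_{L^2}\lesssim\|v\|_s$. Fubini's theorem proves the product bound.

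Since $r\le2r-1$, the derivatives of $\gamma$ and $\gamma_N$ with $|\alpha|_\infty\le r$ are uniformly bounded. Both functions are at least $(\min_{[0,1]}g)^n>0$. The chain rule, justified by mollifying $g$, then bounds their reciprocals.

Finally, $\gamma(\underline x)=\prod_j\bigl(\int_0^{x_j}g+\int_0^{1-x_j}g\bigr)$, and $g$ is smooth on $[0,1]$. $\square$

The next Lemma says that boundary conditions play no role below order $r+\frac12$. See [12] for related results on this phenomenon.

**Lemma 3.** *If $0<\theta<\frac12$, then $|u|_{r+\theta}\lesssim\|u\|_{r+1}$.*

*Proof.* Both norms are Hilbert tensor norms, so we may take $n=1$. The norm $\|u\|_G$ is the least norm of an extension of $u$ to $\mathbb R$ [1]. By (3), the squared norm on $\mathbb R$ is $\sum_{j\le r}c_j\int(u^{(j)})^2$ with $c_j>0$. Minimizing on the two exterior half-lines gives

$$\langle u,v\rangle_G=\sum_{j\le r}c_j\int_0^1u^{(j)}v^{(j)}+b(u,v),$$

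where $b$ is bilinear in the endpoint values of the derivatives of order less than $r$.

Integrate the term $j=r$ by parts once, and use $\|w\|_\infty^2\lesssim\|w\|_0\|w\|_1$. This gives

$$|\langle u,v\rangle_G|\lesssim\|u\|_{r+1}\bigl(\|v\|_{r-1}\|v\|_r\bigr)^{1/2}.$$

Take $v=\sum_{2^l\le\omega_k<2^{l+1}}u_k\phi_k$. Then $\langle u,v\rangle_G=\|v\|_G^2$ and $\|v\|_{r-1}\lesssim2^{-l}\|v\|_G$, so $\|v\|_G^2\lesssim2^{-l}\|u\|_{r+1}^2$. Multiply by $2^{2l\theta}$ and sum over $l\ge0$. $\square$

## Appendix B

Put $A_Nf=\mathcal F_N\bar f_M$. The risk splits into bias and variance:

$$\mathbb E\|h_{\rho N}-f\|_s^2=\|A_Nf-f\|_s^2+\mathbb E\|\mathcal F_N\xi_M\|_s^2 . \tag{19}$$

By Lemma 2, the operators $\mathcal F_N$ and $A_N$ are bounded on $\mathcal H$, uniformly in $\rho$ and in the design. We begin with two Lemmas on general designs. The trace bound in the first comes from splitting the Mercer expansion, as in [24]; see also [10].

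**Lemma 4.** *For every design, $M,L\ge1$ and $1\le s\le r$,*

$$\operatorname{tr}S_M\lesssim d(M),\qquad\mathbb E\|\mathcal F_N\xi_M\|_s^2\gtrsim\frac{L^{2s}\,\bigl(\operatorname{tr}S_M-D(L)\bigr)_+^2}{N\,d(L)} . \tag{20}$$

*Proof.* Let $Q$ be the orthogonal projection of $\mathbb R^N$ onto the orthogonal complement of $\{\phi_k(X):\omega_k\le L\}$. Since $0\le S_M\le I$,

$$\operatorname{tr}S_M-D(L)\le\operatorname{tr}(QS_M).$$

For the first bound take $L=M$. From $S_M\le G_N/\rho$, Mercer's expansion and (18),

$$\operatorname{tr}(QS_M)\le\frac1\rho\sum_{\omega_k>M}\omega_k^{-2r}\sum_i\phi_k(\underline x_i)^2\lesssim d(M).$$

For the second bound, let $L$ be arbitrary and put $\zeta=(\gamma_N/\gamma)\mathcal F_N\xi_M\in\mathcal H$. Then $\zeta(X)=S_M\underline\epsilon$, and $|\zeta|_s\lesssim\|\mathcal F_N\xi_M\|_s$ by Lemma 2. The expansion of $\zeta$ converges uniformly, so

$$\underline\epsilon'QS_M\underline\epsilon=\sum_{\omega_k>L}\zeta_k\,\underline\epsilon'Q\phi_k(X).$$

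Take expectations, and apply the Cauchy–Schwarz inequality and (18):

$$\sigma^4\bigl(\operatorname{tr}QS_M\bigr)^2\le\mathbb E|\zeta|_s^2\cdot\sigma^2\sum_{\omega_k>L}\omega_k^{-2s}\sum_i\phi_k(\underline x_i)^2\lesssim NL^{-2s}d(L)\,\mathbb E|\zeta|_s^2 .\qquad\square$$

**Lemma 5.**

a. *If Assumption 3 holds and $M\to\infty$, then $B_N\to0$, $P_N\to I$ and $A_N\to I$ strongly on $\mathcal H$.*

b. *Conversely, if $\|A_Nf-f\|_1\to0$ for all $f\in\mathcal H^{2r}$, then $M\to\infty$ and Assumption 3 holds.*

*Proof.* Suppose $\mu_N\to\mu$ weakly, and put $\gamma_\mu=\int G(\cdot,\underline z)\,d\mu(\underline z)$. Then

$$\|\gamma_N-\gamma_\mu\|_G^2=\iint G\,d(\mu_N-\mu)\,d(\mu_N-\mu)\to0 .$$

*Point a.* Fix $f\in\mathcal H$. The sequence $B_Nf$ is bounded, and $\|B_Nf\|_X\to0$ by (9). If a subsequence converges weakly to $e$, it converges uniformly, so $\int e^2d\mu=0$. Since $\mu$ has support $C$, we get $e=0$. Thus $B_Nf\to0$ weakly, and (9) gives

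$$\|B_Nf\|_G^2\le\langle f,B_Nf\rangle_G\to0 .$$

Since $\bar f_M\in V_N$, also $\|f-P_Nf\|_G\le\|B_Nf\|_G\to0$. Consequently $P_N(\gamma\bar f_M)$ and $\gamma_Nf$ both tend to $\gamma f$ in $\mathcal H$. Dividing their difference by $\gamma_N$ and using Lemma 2 gives $A_Nf\to f$.

*Point b.* By uniform boundedness and density, $A_Nf\to f$ in $H^1$, and hence uniformly, for every $f\in\mathcal H$.

The inequality $J_M(\bar f_M)\le J_M(0)$ gives $\|A_Nf\|_1\lesssim\|\bar f_M\|_G\le M^r\|f\|_\infty$. If $M$ were bounded along a subsequence, we would have $\|f\|_1\le c\|f\|_\infty$ for all smooth $f$. This fails for $\sin(kx_1)$ with $k$ large. Hence $M\to\infty$.

Every nonempty open subset of $C$ contains a node for all large $N$. Otherwise a nonzero smooth $f$ supported there would satisfy $A_Nf=0$ infinitely often. So each $\underline x\in C$ is the limit of nodes $\underline x^{(N)}$.

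Pass to any subsequence along which $\mu_N\to\mu$. Then $q_N=\gamma/\gamma_N$ tends uniformly to $q=\gamma/\gamma_\mu>0$, and $A_Nf=q_N\bar f_M$ at the nodes. For $f=G(\cdot,\underline z)$, the function $\bar f_M$ is

$$k_N(\underline x,\underline z)=\sum_{i,j}G(\underline x,\underline x_i)\,[(G_N+\rho I)^{-1}]_{ij}\,G(\underline x_j,\underline z).$$

This kernel is symmetric. It is equicontinuous in $\underline x$, since $\|k_N(\cdot,\underline z)\|_G\le1$. Evaluating $A_Nf$ at $\underline x^{(N)}$ therefore gives

$$k_N(\underline x,\underline z)\to G(\underline x,\underline z)/q(\underline x).$$

Symmetry and $G>0$ force $q$ to be constant.

For $f=1$ we have $\|q_N\bar f_M-1\|_X\to0$, and $\|\bar f_M-1\|_X\to0$ by (9). Hence $q=1$, that is, $\gamma_\mu=\gamma$. It follows that $\int u\,d\mu=\langle u,\gamma_\mu\rangle_G=\int_Cu$ for every polynomial $u$. Every weak limit point of $\mu_N$ is thus Lebesgue measure. $\square$

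The next two Lemmas compare discrete and continuous norms under the two special designs.

**Lemma 6.** *Under Assumption 1, $\|v\|_0\lesssim\|v\|_X$ for $v\in V_N$. Moreover, $\|A_Nf\|_s\lesssim\|f\|_s$ for $1\le s\le r$ and all $\rho>0$.*

*Proof.* Put $|u|_{X,a}^2=N^{-1}u(X)'(G_N/N)^{-a/r}u(X)$. Then $|u|_{X,0}=\|u\|_X$, and $|u|_{X,r}=\|P_Nu\|_G$ for $u\in\mathcal H$. We claim that

$$|v|_s\lesssim|v|_{X,s}\quad(v\in V_N,\ 0\le s\le r),\qquad|u|_{X,s}\lesssim|u|_s\quad(u\in H^s,\ 1\le s\le r). \tag{21}$$

On a grid, $G_N/N$ and the sampling and interpolation maps are tensor powers. It therefore suffices to prove (21) for $n=1$.

The fundamental theorem of calculus on each cell gives

$$\|u\|_X\lesssim\|u\|_0+K^{-1}|u|_1,\qquad\|u\|_0\lesssim\|u\|_X+K^{-1}|u|_1 .$$

In the second inequality insert $|u|_1\le aK\|u\|_0+(aK)^{1-r}|u|_r$ with a small constant $a$. This gives $\|u\|_0\lesssim\|u\|_X+K^{-r}\|u\|_G$.

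The values of $v\in V_N$ can be interpolated by disjoint smooth bumps of width $1/(K-1)$, with total $\mathcal H$ norm $\lesssim K^r\|v\|_X$. As $v$ is the interpolant of least norm, $\|v\|_G\lesssim K^r\|v\|_X$. Hence $\|v\|_0\lesssim\|v\|_X$, and the eigenvalues of $G_N/N$ are $\gtrsim K^{-2r}$. The first claim now holds for $s=0$ and $s=r$. Interpolation between weighted $\ell^2$ spaces [17, Chapter 1] gives the other cases.

For the second claim, note that $\|\Pi_Ku\|_X\lesssim\|u\|_0$ and $|\Pi_Ku|_{X,r}\le|u|_r$. Interpolation gives $|\Pi_Ku|_{X,s}\lesssim|u|_s$. The remainder $w=u-\Pi_Ku$ satisfies

$$|w|_{X,s}\lesssim K^s\|w\|_X\lesssim K^s\bigl(\|w\|_0+K^{-1}|w|_1\bigr)\lesssim|u|_s .$$

This proves (21).

Finally, $S_M$ is a contraction commuting with $G_N$, so $|\bar f_M|_{X,s}\le|f|_{X,s}$. By (21), both $f\mapsto\bar f_M$ and $P_N$ are uniformly bounded in the norm of $H^s$. Lemma 2 completes the proof. $\square$

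From now on, $m=N/(\log N)^{n+1}$ and $\delta_N=\|\gamma_N-\gamma\|_G$.

**Lemma 7.** *Under Assumption 2, with probability one the following bounds hold for all large $N$. First, $\delta_N^2\lesssim(\log N)/N$. Second,*

$$\bigl|\|u\|_X^2-\|u\|_0^2\bigr|\le\tfrac14\bigl(\|u\|_0^2+m^{-2}|u|_1^2\bigr),\qquad u\in H^1. \tag{22}$$

*Third,*

$$|u|_a^2\le2M^{2a}[u]_M^2,\qquad u\in\mathcal H,\quad0\le a\le r,\quad1\le M\le m. \tag{23}$$

*Proof.* The mean of $\delta_N$ is at most $N^{-1/2}$, and moving one node changes it by at most $2/N$. By the bounded differences inequality [3, Theorem 6.2], it exceeds its mean by $w$ with probability at most $e^{-Nw^2/2}$. Take $w^2=4(\log N)/N$ and apply the Borel–Cantelli lemma.

For (22) we use the following case of [19, Theorem 1.1]. Let $N\ge3$, and let $z_i$ be i.i.d. in $\ell^2$ with $\|z_i\|\le b$. Suppose that the mean $\Lambda$ of $z_i\otimes z_i$ has operator norm at most one. Then

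$$\mathbb P\Bigl(\Bigl\|\frac1N\sum_iz_i\otimes z_i-\Lambda\Bigr\|\ge\frac14\Bigr)\le2^{3/4}Ne^{-N/(336b^2)} .$$

Take $z_i=\bigl(\phi_k(\underline x_i)(1+\omega_k^2/m^2)^{-1/2}\bigr)_k$. By (18) we may choose $b^2\lesssim d(m)\lesssim N/(\log N)^2$, so the probabilities are summable. Testing the operator bound on the vector $\bigl(u_k(1+\omega_k^2/m^2)^{1/2}\bigr)_k$ gives (22).

Since $w^{2a}\le1+w^{2r}$ for $w>0$,

$$M^{-2a}|u|_a^2\le\|u\|_0^2+M^{-2r}\|u\|_G^2 . \tag{24}$$

Use (24) with $a=1$ in (22), recalling that $m\ge M$. It follows that the right side of (24) is at most $2[u]_M^2$, which proves (23). $\square$

Under Assumption 2, we fix an equidistributed realization for which Lemma 7 holds. All further arguments are conditional on it, and $N$ is large.

**Lemma 8.** *Let Assumption 1 or 2 hold. For $1\le M\le N^{1/3}$, $0\le s\le r$ and $u\in\mathcal H$,*

$$\|\mathcal F_Nu\|_s\lesssim M^s[u]_M,\qquad\operatorname{tr}S_M\asymp d(M). \tag{25}$$

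*For any sequence $M\to\infty$ and $1\le s\le r$,*

$$\mathbb E\|\mathcal F_N\xi_M\|_s^2\gtrsim M_*^{2s}d(M_*)/N,\qquad M_*=\min(M,N^{1/3}). \tag{26}$$

*Proof.* Let $v=P_N(\gamma u)$. Interpolation at the nodes gives $\|v\|_X\le\|\gamma\|_\infty\|u\|_X$. Orthogonality and Lemma 2 give $\|v\|_G\lesssim\|u\|_G$. Thus $[v]_M\lesssim[u]_M$.

Moreover $|v|_s\lesssim M^s[v]_M$. This follows from (23) for random nodes, and from (24) and Lemma 6 on the grid. Division by $\gamma_N$ proves the first bound.

Next, $\|u\|_X\gtrsim\|u\|_0$ on $U_M$. For random nodes, use (23) with $a=0$ and bandwidth $m$, together with Lemma 1 and $M/m\to0$. On the grid, the frequencies in $U_M$ satisfy $k_j\le K^{2/3}\le K-2$. Discrete orthogonality of the sines then gives $\|u\|_X^2=(1-1/K)^n\|u\|_0^2$.

Hence $\langle T_Nu,u\rangle_G\gtrsim M^{-2r}\|u\|_G^2$ on $U_M$. By the min-max principle, at least $\dim U_M$ eigenvalues of $S_M$ exceed a positive constant. With Lemmas 1 and 4, this gives $\operatorname{tr}S_M\asymp d(M)$.

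For (26), note that $\operatorname{tr}S_M\ge\operatorname{tr}S_{M_*}\gtrsim d(M_*)$. Also $D(aM_*)\lesssim a\,d(M_*)$ when $a\le1$ and $aM_*\ge1$. Apply (20) with $L=aM_*$ and a small constant $a$. $\square$

**Lemma 9.** *Let Assumption 2 hold. Let $1\le t\le2r$, let $0\le s\le\min(r,t)$ be an integer, and let $1\le M\le M'\le N^{1/3}$. Then*

$$[\bar f_M-\bar f_{M'}]_{M'}\lesssim M^{-t}|f|_t,\qquad\|\mathcal F_N\bar f_M-f\|_s\lesssim\min(M,L_t)^{s-t}|f|_t . \tag{27}$$

*Proof.* For $u\in\mathcal H$, put $e(u)=(I-P_N)(\gamma u)$. Then $\|e(u)\|_G\lesssim\|u\|_G$. Since $e(u)$ vanishes at the nodes, (23) with bandwidth $m$ gives $|e(u)|_a\lesssim m^{a-r}\|e(u)\|_G$ for $0\le a\le r$. The identity $\mathcal F_Nu-u=((\gamma-\gamma_N)u-e(u))/\gamma_N$ and Lemma 2 give

$$\|\mathcal F_Nu-u\|_s\lesssim m^{s-r}\|e(u)\|_G+\delta_N\|u\|_s . \tag{28}$$

For $u\in H^{r+1}$ we use the duality argument behind the superconvergence of kernel interpolation [21]:

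$$\|e(u)\|_G^2=\langle\gamma u,e(u)\rangle_G\le|\gamma u|_{r+\theta}\,|e(u)|_{r-\theta}.$$

By Lemma 3 and the smoothness of $\gamma$,

$$\|e(u)\|_G\lesssim m^{-\theta}\|u\|_{r+1},\qquad0<\theta<\tfrac12 . \tag{29}$$

Normalize $|f|_t=1$. Since $t/(2t+1)<\frac12$, Lemma 7 gives $\delta_N\lesssim L_t^{-t}$.

*The case $t\le r$.* Let $u=\Pi_Mf$. Then $\|u\|_G\le M^{r-t}$ and $|f-u|_a\le M^{a-t}$ for $0\le a\le t$. By (22), $J_M(u)\lesssim M^{-2t}$. Formula (8) gives $[\bar f_M-u]_M\lesssim M^{-t}$ and

$$[\bar f_M-\bar f_{M'}]_{M'}^2\le J_{M'}(\bar f_M)\le J_M(\bar f_M)\le J_M(u)\lesssim M^{-2t}.$$

Now write

$$\mathcal F_N\bar f_M-f=\mathcal F_N(\bar f_M-u)+(\mathcal F_Nu-u)+(u-f).$$

By (25) and (28), its norm in $H^s$ is $\lesssim M^{s-t}+m^{s-r}M^{r-t}+\delta_N$. Since $m\ge M$, this proves (27).

*The case $t>r$.* By (9) and (23),

$$[B_Nf]_M^2\le M^{-2r}|B_Nf|_{2r-t}\lesssim M^{-t}[B_Nf]_M .$$

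Hence $[f-\bar f_M]_M\lesssim M^{-t}$. This proves the first bound by the triangle inequality, and (25) gives $\|\mathcal F_N(\bar f_M-f)\|_s\lesssim M^{s-t}$.

It remains to bound $\mathcal F_Nf-f$. Choose $\theta\in(\frac r{2r+1},\frac12)$, so that $L_t^r\le m^\theta$, and let $u=\Pi_{L_t}f$. By (29) and Proposition 1,

$$\|e(f)\|_G\lesssim m^{-\theta}|u|_{2r}+|f-u|_r\le m^{-\theta}L_t^{2r-t}+L_t^{r-t}\le2L_t^{r-t}.$$

Then (28) gives $\|\mathcal F_Nf-f\|_s\lesssim L_t^{s-t}$. $\square$

**Proof of Theorem 2.** Formula (15) follows from (10), (25) and (26). Condition (14) says that $M\to\infty$ and $M/L_s\to0$. By (6) and monotonicity, it is equivalent to

$$M\to\infty,\qquad M^{2s}d(M)/N\to0 . \tag{30}$$

Statement (a) implies (b), because $\mathcal H^{2r}\subset H^s$.

Assume (b). Both terms of (19) tend to zero. Lemma 5 gives $M\to\infty$, and (26) gives $M_*^{2s}d(M_*)/N\to0$. This quantity is at least one whenever $M_*=N^{1/3}$, because $s\ge1$. Hence $M_*=M$ for large $N$, and (30) holds.

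Assume (c). Then $M\le N^{1/3}$ for large $N$, and the variance tends to zero by (15). The operators $A_N$ are uniformly bounded on $H^s$, by Lemma 6 or by Lemma 9 with $t=s$. By Lemma 5 they converge to the identity on the dense subspace $\mathcal H$. They therefore do so on all of $H^s$, and (a) follows. $\square$

**Proof of Proposition 2.** Put $e=h-f$ and $\partial=\partial/\partial x_1$. We may assume $e\in H^{r+1}$, since otherwise the norm is infinite.

Let $r\ge2$. The operator $(d/dx-1/\tau)^r$ annihilates $g$ on $(-\infty,0]$, endpoint included because $g\in C^r$. Since $\gamma_Nh\in V_N$, we have $(\partial-1/\tau)^r(\gamma_Nh)=0$ on the face $x_1=0$. By Leibniz' rule, $|\partial^rh|\lesssim\sum_{j<r}|\partial^jh|$ there. For $f=x_1^r$ this gives $r!\lesssim\sum_{j\le r}|\partial^je|$ on that face. The trace inequality yields $1\lesssim\|e\|_{r+1}$.

Let $r=1$. Off finitely many hyperplanes, both $\gamma_N$ and $\gamma_Nh$ solve $\partial^2u=u/\tau^2$. Therefore $\gamma_N\partial^2h=-2\,\partial\gamma_N\,\partial h$, and $|\partial^2h|\le2|\partial h|/\tau$ almost everywhere. For $f=x_1^2$ this gives $1\le|\partial^2e|+2|\partial e|/\tau$ where $x_1\le\min(1,\tau/4)$. Integrating over that set completes the proof. $\square$

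**Proof of Theorem 3.** Point (a) follows from (19) and Lemma 5. In the other points, $\rho/N\to0$ is thus necessary, and by Lemma 5 it makes the bias vanish. Only the variance remains.

*Point b, sufficiency.* Let $0\le s<r$. By (7), $\langle\xi_M,v\rangle_G=\rho^{-1}\sum_i\epsilon_i(B_Nv)(\underline x_i)$ for $v\in\mathcal H$. Then (9) gives

$$\mathbb E\langle\xi_M,v\rangle_G^2\le\sigma^2\rho^{-1}\langle v,B_Nv\rangle_G .$$

Let $W$ be multiplication by $\gamma$ on $\mathcal H$, and put $w_{kN}=W^*P_N(\omega_k^{-r}\phi_k)$. The functions $\omega_k^{-r}\phi_k$ form an orthonormal basis of $\mathcal H$, so

$$\mathbb E\|\mathcal F_N\xi_M\|_s^2\lesssim\mathbb E|P_NW\xi_M|_s^2\le\frac{\sigma^2}\rho\sum_k\omega_k^{2s-2r}\langle w_{kN},B_Nw_{kN}\rangle_G .$$

The inner products are bounded by $\|W\|^2$. Each tends to zero, because $w_{kN}$ converges in $\mathcal H$ and $B_N\to0$ strongly. The weights are summable by Lemma 1. If $\liminf\rho>0$, dominated convergence shows that the variance tends to zero.

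*Point b, necessity.* Suppose $\rho\to0$ along a subsequence. Let $\underline z$ be the center of $C$, and put $a_N=\rho^{1/(4rn)}$. Start from any equidistributed design. Along the subsequence, move all nodes out of the cube $\underline z+[-a_N,a_N]^n$, keeping them distinct, and then set $\underline x_1=\underline z$. Only $o(N)$ nodes move, so the design stays equidistributed.

Take a smooth $\psi$ supported in $[-1,1]^n$ with $\psi(0)=1$, and put $\psi_N=\psi((\cdot-\underline z)/a_N)$. Then $\psi_N(X)=[1,0,\dots,0]'$. Applying (8) with $f=u=\psi_N$ gives

$$(1-[S_M]_{11})^2\le\rho\|\psi_N\|_G^2\lesssim\rho\,a_N^{-2rn}\to0 .$$

For every target, it follows that along the subsequence

$$\mathbb E\|h_{\rho N}-f\|_1^2\gtrsim\operatorname{Var}h_{\rho N}(\underline z)\ge\sigma^2\frac{\gamma(\underline z)^2}{\gamma_N(\underline z)^2}[S_M]_{11}^2\gtrsim1 .$$

*Point c.* For every design, (10) and (20) give

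$$\mathbb E\|\mathcal F_N\xi_M\|_r^2\lesssim\mathbb E\|\xi_M\|_G^2\le M^{2r}v_M^2\lesssim M^{2r}d(M)/N .$$

With (30), this proves sufficiency. Necessity follows from Theorem 2, applied to a typical realization of Assumption 2. $\square$

**Proof of Corollary 1.** The estimator $h^*_{\rho N}$ is obtained by replacing the pair $(\gamma,\gamma_N)$ in (13) by $(\gamma_N,\gamma_N)$. The RN is obtained from the pair $(1,1)$. In both cases, the multipliers and their reciprocals are uniformly bounded in $H^r$, and the term with $\delta_N$ in (28) disappears. Lemmas 4, 6 and 8, the case $t\le r$ of Lemma 9, and the proof that $M\to\infty$ in Lemma 5 therefore remain valid.

For Lemma 5(a) and the sufficiency in Theorem 3(b), it is enough to argue along subsequences with $\mu_N\to\mu$, where $\mu$ has support $C$. Both members of the pair then converge in $\mathcal H$ to the same function, and the multiplication operators converge in norm by Lemma 2. These are the only properties of the design and of $\gamma$ that those two arguments use. The rest of the proofs is unchanged. $\square$

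**Proof of Theorem 4.** The bandwidths $M$, $M'$, $M_0$ below belong to $\mathcal M$. Put $b_M=\max_{M'\ge M}[\bar f_M-\bar f_{M'}]_{M'}$. We first show that, if $b_M\le v_M$ for all $M\ge M_0$, then

$$\mathbb E\|\hat h-f\|_s^2\lesssim\max_{M\ge M_0}\|\mathcal F_N\bar f_M-f\|_s^2+M_0^{2s}d(M_0)/N . \tag{31}$$

On the event $\widehat M\le M_0$, (16) and (25) give $\|\hat h-\mathcal F_N\hat f_{M_0}\|_s\lesssim M_0^sv_{M_0}$. By (19) and (25), this event contributes at most a constant times the right side of (31).

If $\widehat M=M>M_0$, the test in (16) fails at $M/2$ for some $M'\ge M$. By (10) and the monotonicity of $S_M$,

$$[\xi_{M/2}]_{M'}\le[\xi_{M/2}]_{M/2}\le[\xi_{M'}]_{M'} .$$

Since $b_{M/2}\le v_{M/2}\le v_{M'}$, failure of the test implies $[\xi_{M'}]_{M'}>2v_{M'}$.

The variable $[\xi_{M'}]_{M'}$ has mean at most $v_{M'}$ and is an $N^{-1/2}$-Lipschitz function of $\underline\epsilon$. By Gaussian concentration [3, Theorem 5.6], it exceeds its mean by $w$ with probability at most $e^{-Nw^2/(2\sigma^2)}$. Taking $w=v_{M'}$ and using (25),

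$$\mathbb P(\widehat M=M)\le\sum_{M'\ge M}e^{-\operatorname{tr}S_{M'}/2}\lesssim e^{-cM}.$$

Also $\mathbb E[\xi_M]_M^4\le3v_M^4$. By (25) and the Cauchy–Schwarz inequality,

$$\sum_{M>M_0}\mathbb E\bigl(\|\mathcal F_N\xi_M\|_s^2\,\mathbf 1_{\{\widehat M=M\}}\bigr)\lesssim\frac1N\sum_MM^{2s}d(M)e^{-cM/2}\lesssim\frac1N .$$

On these events the squared bias is bounded by the maximum in (31). This proves (31).

*Point a.* Let $f\in H^s$ and $u\in\mathcal H^{2r}$. Apply Lemma 9 to $f-u$ with $t=s$, and to $u$ with $t=2r$:

$$M^sb_M+\|\mathcal F_N\bar f_M-f\|_s\lesssim|f-u|_s+\min(M,L_{2r})^{s-2r}|u|_{2r}.$$

Fix $0<a<\frac12$, and let $M_0$ be the least element of $\mathcal M$ with $M_0\ge aL_s$. Since $\mathcal H^{2r}$ is dense in $H^s$, the left side tends to zero uniformly over $M\ge M_0$. On that range, $M^sv_M$ stays bounded away from zero by (6) and (25). Hence (31) applies for large $N$ and gives

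$$\limsup_N\mathbb E\|\hat h-f\|_s^2\lesssim a^{2s+1}.$$

Let $a\to0$.

*Point b, upper bound.* If $|f|_t\le1$, then $b_M\lesssim M^{-t}$. By (6) and (25), there is a constant $a\ge1$ such that $b_M\le v_M$ whenever $M\ge aL_t$. Let $M_0$ be the least element of $\mathcal M$ with $M_0\ge aL_t$. If there is none, take $M_0=\max\mathcal M$, for which $b_{M_0}=0$. In both cases $M_0\asymp L_t$. Formulas (6), (27) and (31) bound the risk by a constant times $L_t^{2(s-t)}$, which is the rate in (17).

*Point b, lower bound.* We use Assouad's method [23, Chapter 2]. By Lemma 1, for a small constant $a>0$ the set $\mathcal I=\{k:aL_t<\omega_k\le L_t\}$ has $\asymp d(L_t)$ elements. Consider the targets

$$f=b\sum_{k\in\mathcal I}\varsigma_k\phi_k,\qquad\varsigma_k=\pm1,\qquad b^2=L_t^{-2t}/\#\mathcal I\asymp1/N .$$

They satisfy $|f|_t\le1$. Changing one sign moves the mean of the Gaussian vector $\underline y$ by $2b\sqrt N\|\phi_k\|_X$, which is bounded by (22).

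For uniformly random signs, every guess of $\varsigma_k$ is therefore wrong with probability $\gtrsim1$, even if the other signs are known. Hence every estimator has average squared error $\gtrsim b^2$ in each coefficient $k\in\mathcal I$. By (4) and Proposition 1, its average risk is $\gtrsim L_t^{2s}b^2\#\mathcal I=L_t^{2(s-t)}$. $\square$

**Proof of Corollary 2.** Take a realization for which Lemma 7 holds for both orders $r$ and $R$. Put $M=L_R$, and let $\tilde f$ and $[\cdot]_{M,R}$ denote the RN and the norm $[\cdot]_M$ for order $R$. For $\|f\|_R\le1$, formulas (8), (10), (20) and (6) give

$$\mathbb E[\tilde f-f]_{M,R}^2\lesssim M^{-2R}+d(M)/N\lesssim M^{-2R}.$$

By (23) for order $R$ with $a=r$, and Proposition 1, we have $[u]_M\lesssim[u]_{M,R}$. Then (25) gives $\mathbb E\|\mathcal F_N(\tilde f-f)\|_s^2\lesssim M^{2(s-R)}$.

Choose $\theta\in(\frac R{2R+1},\frac12)$. By (28) and (29),

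$$\|\mathcal F_Nf-f\|_s\lesssim m^{-\theta}+\delta_N\lesssim M^{-R}.$$

Since $h=\mathcal F_N\tilde f$, the upper bound follows. The lower bound is that of Theorem 4 for order $R$ with $t=R$. $\square$
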